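# Transients of the charge-pump phase-locked loop with small integral gain: the pull-in time, temporary false locks, and Gardner's conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact model of the ideal second-order charge-pump PLL. The normalized integral gain $\beta$ is small, the proportional gain $\alpha$ is below the overload limit by a fixed margin, and the initial frequency is within a fixed factor of the reference. For all initial phases and all time, the frequency set by the capacitor follows an explicit scalar differential equation built from a devil's staircase. The error is $O(\beta^{1/3}\ln^2(1/\beta))$ uniformly in $\alpha$, and $O(\beta\ln(1/\beta))$ for fixed $\alpha$. For fixed $\alpha$, the equation gives the time needed to reach a fixed frequency tolerance, which is of order $1/\beta$ reference periods, up to $O(\ln(1/\beta))$ periods. In the same regime, all but $O(\ln^3(1/\beta))$ periods of frequency acquisition are spent in temporary locks at wrong rational frequencies. A narrowband version of the transient law holds for an integrator combined with a stable filter of any order. Gardner's conjecture on transient responses is proved for narrowband loops with damping bounded below, when the classical response stays inside the linear range of the detector. It fails for large frequency steps if the classical loop has the usual sawtooth detector.

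## I. Introduction

A frequency synthesizer or clock generator must reach its operating frequency within a prescribed time after start-up or a change of channel. Many such circuits are charge-pump phase-locked loops (CP-PLLs). Their transients are usually predicted by replacing the current pulses with a continuous signal. F. Gardner [1] conjectured that, for practical loops, the resulting classical PLL has nearly the same transient response as the CP-PLL.

Exact discrete-time models were developed in [2]–[4], and large-signal oscillations were studied in [6]. Kuznetsov, Matveev, Yuldashev and Yuldashev [5] computed the hold-in range and bounded the pull-in range from above by means of limit cycles. These cycles contradict Gardner's conjecture, but they occur for $\beta>3/2$, far from the small values used in practice. The pull-in time was defined and estimated in [4]. Computer-aided methods verify locking for particular designs [7], [8].

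Design formulas for the pull-in time assume either a mean current equal to half the pump current [9] or the open-loop frequency characteristic of the detector [10]. We know of no earlier theorem that describes the cycle-slipping transient of the closed loop. The difficulty is that the frequency ratio crosses infinitely many rational values, and at each of them the mean current depends on the phases. The equations are discontinuous, so the theorems on passage through resonances in smooth systems [11] do not apply.

This paper gives such a description for small $\beta$, under Assumption 1 below. Theorem 1 reduces every frequency transient to one scalar equation, uniformly in time and in the damping. Theorem 2 gives the narrowband limit, Corollary 1 the pull-in time, and Theorem 3 a decomposition of strongly damped acquisition into false locks. Together with Theorem 4, these results show where Gardner's conjecture holds and how it fails.

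We first show that, with the capacitor voltage frozen, the loop is a *contracted rotation* $x\mapsto\lambda x+\delta \pmod 1$. The formula for the rotation number of this map is known, as is the completeness of its staircase for fixed $\lambda$; see Ding and Hemmer [12], Bugeaud [13], and Laurent and Nogueira [14]. The same map describes a leaky sigma-delta modulator [15]. Our main tool is a comparison estimate for contracted rotations with a drifting parameter, in which the error does not grow with the number of resonances crossed. For weak contraction we combine it with a discrepancy argument of the kind used in lattice-point counting.

## II. Mathematical model of the charge-pump PLL

We use the circuit of [5]. It consists of an ideal phase-frequency detector (PFD), a charge pump with current $I_p$, a filter $R+1/(Cp)$ with capacitor voltage $v_c$, and a voltage-controlled oscillator (VCO) with gain $K_{\rm vco}$. Time is measured in reference periods $T_{\rm ref}$ and phases in cycles. Put
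$$
w=T_{\rm ref}(\omega^{\rm free}_{\rm vco}+K_{\rm vco}v_c),\qquad
\alpha=K_{\rm vco}I_pRT_{\rm ref},\qquad
\beta=\frac{K_{\rm vco}I_pT_{\rm ref}^2}{2C}.
$$
The reference phase $\theta_{\rm ref}$, the frequency $w$ and the VCO phase $\theta$ satisfy
$$
\dot\theta_{\rm ref}=1,\qquad \dot w=2\beta s,\qquad \dot\theta=\max\{w+\alpha s,0\},\tag{1}
$$
where $s\in\{-1,0,1\}$ is the PFD state.

An oscillator produces an *edge* when the integer part of its phase increases. A reference edge replaces $s$ by $\min\{s+1,1\}$, a VCO edge replaces it by $\max\{s-1,-1\}$, and simultaneous edges set $s=0$. An edge lost through saturation is a *cycle slip*. A *pulse* is a maximal interval on which $s\ne0$.

The damping factor is $\zeta=\alpha/\sqrt{8\beta}$, and $\alpha/(2\beta)=RC/T_{\rm ref}$. The maximum in (1) models VCO overload as in [4]. Overload near the locked state is absent exactly when $\alpha<1$ [5].

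**Assumption 1.** A number $M\ge2$ is fixed, and
$$
0<\alpha\le1-1/M,\qquad 1/M\le w(0)\le M,\qquad 0<\beta\le\beta_0,
$$
where $\beta_0=\beta_0(M)$ is sufficiently small. The initial phases and PFD state are arbitrary.

The positive constants $c$ (small) and $K$ (large), and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $M$ unless stated otherwise. We write $\{x\}=x-\lfloor x\rfloor$, $\psi(x)=\{x\}-\frac12$, and $\Delta x_k=x_{k+1}-x_k$. The function $\Psi(x)=\int_0^x\psi$ is periodic.

## III. Nonlinear discrete time model of acquisition

### A. Step equations

Call the VCO *fast* if $w>1$ and *slow* if $w<1$, and put $r=\max\{w,1/w\}$. The *slower oscillator* is the reference in the first case and the VCO in the second. An edge of the slower oscillator after which $s=0$ is a *regular instant*.

After a regular instant, the faster oscillator has the next edge. It starts a pulse that drives $w$ toward $1$ and ends at the next edge of the slower oscillator. That edge is again regular, unless $w$ has reached $1$.

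Let $t_0<t_1<\cdots$ be these instants, and put $w_k=w(t_k)$, $r_k=r(t_k)$. Let $x_k+k$ be the phase of the faster oscillator at $t_k$, let $f_k=\{x_k\}$, and let $q_k$ be the width of the pulse in the *step* $[t_k,t_{k+1}]$. There is no overload in these steps, because $2\beta<1-\alpha$.

For a fast VCO, integration of (1) gives
$$
q_k=\frac{f_k+r_k-1}{r_k},\qquad x_{k+1}=\lfloor x_k\rfloor+(w_k-\alpha)q_k-\beta q_k^2,\qquad \Delta t_k=1.\tag{2}
$$
For a slow VCO it gives
$$
(w_k+\alpha)q_k+\beta q_k^2=w_k(f_k+r_k-1),\qquad x_{k+1}=\lfloor x_k\rfloor+q_k,\qquad \Delta t_k=1+\Delta x_k.\tag{3}
$$
Define $\lambda(r)=1-\alpha/r$ in the fast case and $\lambda(r)=1/(1+\alpha r)$ in the slow case. Put
$$
\delta=\lambda(r)\,(r-1),\qquad F_r(x)=\lambda x+(1-\lambda)\lfloor x\rfloor+\delta .
$$
In both cases $\lfloor x_k\rfloor$ is nondecreasing, and
$$
x_{k+1}=F_{r_k}(x_k)+O(\beta q_k),\qquad |\Delta w_k|=2\beta q_k,\qquad q_k\asymp f_k+r_k-1.\tag{4}
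$$
The constants are uniform because $r\le2M$ along every trajectory (Lemma 4).

### B. The frequency characteristic

Let $\sigma=\sigma(r)\ge0$ be the unique number satisfying
$$
(1-\lambda)^2\sum_{j\ge1}\lambda^{j-1}\lceil j\sigma\rceil\ \le\ \delta\ \le\ (1-\lambda)^2\sum_{j\ge1}\lambda^{j-1}\bigl(\lfloor j\sigma\rfloor+1\bigr).\tag{5}
$$
This is the rotation number formula of [12]–[14]. Define
$$
\rho(w)=\begin{cases}1+\sigma,&w\ge1,\\ 1/(1+\sigma),&0<w\le1,\end{cases}
\qquad D_\alpha(w)=\frac{\rho(w)-w}{\alpha}.
$$
The set on which $\rho$ takes a given rational value is a *plateau*.

**Proposition 1.** *Let $0<\alpha<1$.*

1. *If $w$ is frozen and the loop starts at a regular instant, then $\rho(w)$ is the mean VCO frequency and $D_\alpha(w)$ is the mean of $s$. The function $\rho$ is continuous and nondecreasing.*
2. *The plateau $\rho=1$ is $[1-\alpha,1+\alpha]$. Outside it, $\frac12\le|D_\alpha|\le1$, and $D_\alpha$ has the sign of $1-w$.*
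3. *For an integer $n\ge2$ with $n\alpha<1$, the plateau $\rho=1/n$ is $[\frac1n-\alpha,\ \frac1n-\frac{n-1}{n}\alpha]$.*
4. *The plateaus cover almost every $w>0$.*

The proof is in Appendix A. Thus $\rho$ is a complete devil's staircase, and $D_\alpha$ has slope $-1/\alpha$ almost everywhere.

## IV. Non-local analysis: the transient law

Let $W_\alpha$ solve
$$
\dot W=2\beta D_\alpha(W),\qquad W(0)=w(0).\tag{6}
$$
By Proposition 1, the solution is unique and tends monotonically to $1$. In physical time, (6) reads $RC\,dW/dt=\rho(W)-W$.

**Theorem 1.** *Under Assumption 1, every trajectory of (1) satisfies*
$$
\sup_{t\ge0}|w(t)-W_\alpha(t)|\le E:=K\min\Bigl\{\frac{\beta}{\alpha^2}\ln\frac1\beta,\ \ \beta^{1/3}\ln^2\frac1\beta\Bigr\}.\tag{7}
$$

No initial phases are excluded, and no lower bound on the damping is required. For fixed $\alpha$ the estimate is optimal up to the logarithm. Indeed, if $w(0)=1$, $\theta(0)=0$ and $s(0)=1$, then $W_\alpha\equiv1$, while the first pulse raises $w$ by at least $2\beta/3$.

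When $\alpha$ is also small, the staircase averages out to the known open-loop characteristic [10],
$$
D_0(w)=\operatorname{sign}(1-w)\Bigl(1-\frac1{2r}\Bigr).
$$
Let $W_0$ solve (6) with $D_0$ until it reaches $1$, and stay at $1$ afterwards. It reaches $1$ at time
$$
\frac{\ln(2-w(0))}{\beta}\quad\text{if }w(0)<1,\qquad
\frac{w(0)-1+\frac12\ln(2w(0)-1)}{2\beta}\quad\text{if }w(0)>1.
$$

**Theorem 2.** *Let Assumption 1 hold. In each of the following cases, if $\nu\le c$, then*
$$
\sup_{t\ge0}|w(t)-W_0(t)|\lesssim\nu\ln^2(1/\nu).
$$

*(a) The loop is (1), and $\nu=\alpha+\beta^{1/3}$.*

*(b) The last equation of (1) is replaced by $\dot\theta=w+\alpha v(t)$, where $v$ is any measurable function with $|v|\le1$, and $\nu=\alpha^{1/2}+\beta^{1/3}$.*

Case (b) covers every filter $1/(Cp)+H_1(p)$ with $H_1$ proper and stable, including the usual filter with a ripple capacitor. There $w$ is set by the integrating term, and $\alpha$ bounds the normalized output of $H_1$, including its free response. Theorems 1 and 2 are proved in Appendix B.

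## V. The pull-in time and false locks

### A. The pull-in time

We use the frequency part of the lock criterion in [4].

**Definition 1.** The *pull-in time* with tolerance $\eta>0$ is the least $t_\eta\ge0$ such that $|w(t)-1|\le\eta$ for all $t\ge t_\eta$.

**Corollary 1.** *Let Assumption 1 hold, and let $2E\le\eta\le|w(0)-1|$. Put $w_\eta=1+\eta\operatorname{sign}(w(0)-1)$. Then*
$$
t_\eta=\frac1{2\beta}\int_{w(0)}^{w_\eta}\frac{dw}{D_\alpha(w)}+O\Bigl(\frac E\beta\max\Bigl\{1,\frac\alpha\eta\Bigr\}\Bigr).\tag{8}
$$
*For fixed $\alpha$ and $\eta$, the error is $O(\ln(1/\beta))$ reference periods.*

**Proof.** By (7), $t_\eta$ lies between the first times at which $|W_\alpha-1|\le\eta+E$ and $|W_\alpha-1|\le\eta-E$. Between these times, $|\dot W_\alpha|\ge\beta\min\{1,\eta/\alpha\}$ by Proposition 1. $\square$

Since the plateaus have full measure, the main term of (8), in physical time, equals
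$$
RC\sum\Bigl|\ln\frac{D_\alpha(w')}{D_\alpha(w'')}\Bigr|.
$$
The sum runs over the intersections $[w',w'']$ of the plateaus with the interval traversed. The next theorem identifies its terms with the durations of false locks.

### B. False locks

**Definition 2.** The loop is *locked at frequency $\rho_*$* on a time interval if $\theta(t)-\rho_*t$ varies there by at most $K_0$. Here $K_0$ is a sufficiently large constant depending only on $M$. The lock is *false* if $\rho_*\ne1$.

Put $L=\alpha^{-1}\ln(1/\beta)$, and consider the condition
$$
\beta\alpha^{-2}\ln(1/\beta)\le c_0,\tag{9}
$$
where $c_0=c_0(M)$ is sufficiently small. It says that $\zeta^2$ is large compared with $\ln(1/\beta)$.

**Theorem 3.** *Let Assumption 1 and (9) hold.*

*(a) Let $[w',w'']$ be a plateau with value $\rho_*\ne1$ that lies between $w(0)$ and $1$. Then the loop is locked at frequency $\rho_*$ on an interval of length*
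$$
\frac{\alpha}{2\beta}\Bigl|\ln\frac{D_\alpha(w')}{D_\alpha(w'')}\Bigr|+O(L).
$$

*(b) Let $t_*$ be the first time at which $|w-1|\le\alpha$. Apart from a set of length $O(L^3)$, the acquisition interval $[0,t_*]$ is a union of $O(L^2)$ intervals of false lock at rational frequencies.*

The proof is in Appendix B. Note that $t_*\ge(|w(0)-1|-\alpha)/(2\beta)$. Hence, for fixed $\alpha$ and fixed $w(0)$ with $|w(0)-1|>\alpha$, the fraction of $[0,t_*]$ spent in false lock tends to one as $\beta\to0$.

Proposition 1 gives an explicit case of (a). If $n\ge2$ and $w(0)\le1/n-\alpha$, the loop locks at $1/n$ of the reference frequency for a physical time
$$
RC\ln\frac n{n-1}+O(LT_{\rm ref}).
$$
In particular, the lock at half frequency lasts about $RC\ln2$. This main term does not depend on the pump current, the VCO gain or the reference frequency.

## VI. Gardner's conjecture

The equivalent classical PLL has phase error $\phi$, frequency error $U$ and detector output $\chi$, with
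$$
\dot\phi=-U-\alpha\chi,\qquad \dot U=2\beta\chi,\qquad \chi=\phi\ \text{ in the linear range }|\phi|<1.\tag{10}
$$
Gardner's conjecture is informal. We read it as the claim that the responses of (1) and (10) become close as the normalized bandwidth $b=\alpha+\sqrt{2\beta}$ tends to zero.

### A. Transients without cycle slipping

Shift $\theta$ by an integer so that $s(0)=\lfloor\theta_{\rm ref}(0)\rfloor-\lfloor\theta(0)\rfloor$. Put $\varphi=\theta_{\rm ref}-\theta$ and $u=w-1$. Let $(\phi,U)$ solve (10) with $\chi=\phi$ and initial value $(\varphi(0),u(0))$.

**Theorem 4.** *For every $\zeta_0>0$ there is $K=K(\zeta_0)$ with the following property. If $\zeta\ge\zeta_0$ and $a:=\sup_{t\ge0}|\phi(t)|\le1-Kb$, then the CP-PLL has neither cycle slips nor overload, and*
$$
|\varphi(t)-\phi(t)|+b^{-1}|u(t)-U(t)|\le Kba\qquad\text{for all }t\ge0.
$$

The proof is in Appendix C. In this regime the conjecture holds, with relative error $O(b)$.

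### B. Large frequency steps

For a slow VCO that slips cycles, the usual continuation of (10) is the sawtooth $\chi=\{\phi\}$. Fix $0<\eta<\frac12$ and start both loops at half the reference frequency.

While $U\le-\eta$, the classical loop satisfies $|U|\psi(\phi)=\frac d{dt}\Psi(\phi)+O(\alpha)$. Divide by the monotone function $|U|$ and integrate by parts. This gives
$$
U(t)=U(0)+\beta t+O_\eta(\beta+\alpha\beta t).
$$
As $b\to0$, the classical loop therefore reaches tolerance $\eta$ in a time asymptotic to $(\frac12-\eta)/\beta$. By Theorem 2, the time for the CP-PLL is asymptotic to $\beta^{-1}\ln\frac{3}{2(1+\eta)}$. For small $\eta$ the ratio is close to $2\ln\frac32\approx0.81$, however narrow the bandwidth.

The difference is also qualitative. With $w=1+U<1-\alpha$ frozen, the classical beat frequency is $\alpha/\ln\frac{1-w}{1-w-\alpha}$. This function is strictly monotone, so it has no plateaus. The false locks of Theorem 3 occur even in arbitrarily narrowband CP-PLLs, for example when $\beta=\alpha^3\to0$.

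## VII. Conclusions

Under Assumption 1, the frequency transient of the ideal second-order CP-PLL is governed by the scalar equation (6). This equation gives the pull-in time and, under strong damping, the durations of the false locks that make up acquisition. Gardner's conjecture holds under the conditions of Theorem 4 and fails for large frequency steps.

The constants have not been computed, and the exponent $1/3$ in (7) is not claimed to be optimal. The results bound the residual frequency error for all time, but they do not assert asymptotic convergence to the locked state.

## Appendix A. Contracted rotations

Subsection A gives a comparison lemma. Subsection B applies it to the frozen loop, and Subsection C to the drifting loop.

The map $F_r$ is increasing in $x$. Its derivative in $r$ is $\lambda+\alpha r^{-2}(\{x\}+r-1)$ in the fast case and $\lambda^2(1+\alpha-\alpha\{x\})$ in the slow case. Hence, for $1\le r\le3M$,
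$$
\partial_rF_r(x)\asymp1,\qquad 1-\lambda(r)\asymp\alpha.\tag{11}
$$
Let $\bar\lambda\le1-c\alpha$ be the maximum of $\lambda$ on this range.

### A. A comparison lemma

The series below are those that conjugate a contracted rotation to a rotation; see [14, Section 5].

**Lemma 1.** *Fix $r\ge1$ and put $\lambda=\lambda(r)$, $\sigma=\sigma(r)$. Let $J\ge1$ and $m$ be integers, let $\gamma\ge0$, and let $z_0,\dots,z_J$ be real.*

*(a) If $z_{j-1}\ge F_r(z_j)+\gamma$ and $\lfloor z_j\rfloor\ge m-\lceil j\sigma\rceil$ for $1\le j\le J$, then*
$$
z_0\ge m+\gamma+\lambda^J(z_J-m+J\sigma-1)\ge m+\gamma-2\lambda^J .
$$
*(b) If $z_{j-1}\le F_r(z_j)-\gamma$ and $\lfloor z_j\rfloor\le m-\lfloor j\sigma\rfloor$ for $1\le j\le J$, then*
$$
z_0\le m+1-\gamma+\lambda^J(z_J-m+J\sigma)<m+1-\gamma+2\lambda^J .
$$

**Proof.** Since $F_r$ commutes with integer shifts, take $m=0$. Put
$$
a_j=\lambda^{j-1}\bigl(\delta-(1-\lambda)\lceil j\sigma\rceil\bigr),\qquad
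b_j=\lambda^{j-1}\bigl(\delta-(1-\lambda)\lfloor j\sigma\rfloor\bigr).
$$
Condition (5) says that $\sum_{j\ge1}a_j\ge0$ and $\sum_{j\ge1}b_j\le1$. The inequalities $\lceil(J+i)\sigma\rceil\ge J\sigma+\lfloor i\sigma\rfloor$ and $\lfloor(J+i)\sigma\rfloor\le J\sigma+\lceil i\sigma\rceil$ then give
$$
\sum_{j>J}a_j\le\lambda^J(1-J\sigma),\qquad \sum_{j>J}b_j\ge-\lambda^JJ\sigma .
$$
Iterating the hypothesis yields $z_0\ge\gamma+\lambda^Jz_J+\sum_{j\le J}a_j$ in (a), and $z_0\le-\gamma+\lambda^Jz_J+\sum_{j\le J}b_j$ in (b). This proves the first inequality in each part. The second follows from the hypothesis on $\lfloor z_J\rfloor$. $\square$

In applications we use the elementary bounds
$$
\lfloor y\rfloor-\lceil j\sigma\rceil\le\lfloor y-j\sigma\rfloor\le\lfloor y\rfloor-\lfloor j\sigma\rfloor.\tag{12}
$$

### B. Proof of Proposition 1

*Claim 1.* As a function of $\sigma$, the left side of (5) is strictly increasing, left-continuous, unbounded, and zero at $0$. The right side is its right limit. So (5) has exactly one solution. For fixed $\sigma$ both sides are continuous in $\lambda$, and strict monotonicity then implies that $\sigma(r)$ is continuous.

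Let $x_k$ be an orbit of $F_r$, and put $y_k^\pm=x_0\pm1+k\sigma$. Then
$$
\lfloor y_k^-\rfloor\le\lfloor x_k\rfloor\le\lfloor y_k^+\rfloor .
$$
This follows by induction from (12) and Lemma 1, with $J=k$, $z_j=x_{k-j}$, $\gamma=0$ and $m=\lfloor y_k^\pm\rfloor$. Thus $x_k/k\to\sigma$. Since $F_r(x)$ increases in both variables, $\sigma(r)$ is nondecreasing. Equations (2) and (3) with $\beta=0$ show that $\rho$ is the mean VCO frequency. Averaging $\dot\theta=w+\alpha s$ shows that $D_\alpha$ is the mean of $s$.

*Claims 2 and 3.* For an integer $\sigma$, (5) reads $\sigma\le\delta\le\sigma+1-\lambda$. This gives the stated plateaus. It remains to prove $|D_\alpha|\ge\frac12$ when $\sigma>0$.

The function $h(x)=\{x\}(1-\{x\})$ satisfies
$$
h(x+\xi)-h(x)\ge\xi\,(1-2\{x\}-\xi),\tag{13}
$$
because $h(y)\ge y(1-y)$ for every real $y$. Apply (13) along the orbit, with $\xi_k=\Delta x_k=\delta-(1-\lambda)f_k$. The mean of $\xi_k$ is $\sigma$, so $f_k$ also has a mean $\mu$.

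Both $\xi_k$ and $1-2f_k-\xi_k$ are decreasing functions of $f_k$. Chebyshev's sum inequality and the boundedness of $h$ therefore give $0\ge\sigma(1-2\mu-\sigma)$. Hence $1-\mu\le(1+\sigma)/2$.

The fraction of time with $s=0$ is $(1-\mu)/(1+\sigma)$ in the slow case. In the fast case it is $(1-\mu)/w$, and $w\ge\rho=1+\sigma$. In both cases it is at most $\frac12$.

*Claim 4.* We use the following lemma.

**Lemma 2.** *Every interval $[r,r']\subset[1,3M]$ of length at least $K\bar\lambda^J$ contains a point where $\sigma$ is a fraction with denominator at most $J$.*

**Proof.** By (11), $F_{r'}\ge F_r+2\bar\lambda^J$. Let $\sigma'$ be the least fraction with denominator at most $J$ such that $\sigma'\ge\sigma(r)$. Then $\lceil j\sigma'\rceil=\lceil j\sigma(r)\rceil$ for $j\le J$.

Take an orbit $x_k$ of $F_{r'}$. Put $y_k=y_0+k\sigma'$, with $y_0$ so low that $y_k\le x_k$ for $k<J$. Induction using (12) and Lemma 1(a), with $\gamma=2\bar\lambda^J$, gives $\lfloor x_k\rfloor\ge\lfloor y_k\rfloor$ for all $k$. So $\sigma(r)\le\sigma'\le\sigma(r')$, and continuity finishes the proof. $\square$

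Remove from $[1,3M]$ the plateaus on which $\sigma$ has denominator at most $J$. What remains is a union of $O(J^2)$ intervals of length $O(\bar\lambda^J)$. Letting $J\to\infty$ proves Claim 4, since $M$ can be taken arbitrarily large. $\square$

### C. A drifting parameter

Assume (9), and consider the sequence (4). Choose $J_0=\lceil K_1L\rceil$ so that $2\bar\lambda^{J_0}\le\beta$. Put $\varepsilon=K_2\beta J_0$. For large $K_2$, both $w$ and $r$ change by at most $\varepsilon/2$ in $J_0$ steps. By (4) and (11), we can also ensure that
$$
F_{r_k-\varepsilon}(x_{k-j})+\beta\le x_{k-j+1}\le F_{r_k+\varepsilon}(x_{k-j})-\beta,\qquad 1\le j\le\min\{k,J_0\}.\tag{14}
$$
The left inequality is asserted only when $r_k-\varepsilon\ge1$. We take $c_0$ in (9) so small that $\varepsilon\le\alpha/4$, and set $\sigma(r)=0$ for $r<1$.

**Lemma 3.** *For any two regular instants $t_i<t_k$ of the sequence,*
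$$
\sum_{j=i}^{k-1}\sigma(r_j-2\varepsilon)-2\ \le\ x_k-x_i\ \le\ \sum_{j=i}^{k-1}\sigma(r_j+2\varepsilon)+2 .
$$

**Proof.** Take $i=0$ and put $y_k^\pm=x_0\pm1+\sum_{j<k}\sigma(r_j\pm2\varepsilon)$. It suffices to prove $\lfloor y_k^-\rfloor\le\lfloor x_k\rfloor\le\lfloor y_k^+\rfloor$. We use induction on $k$, with $J=\min\{k,J_0\}$ and $z_j=x_{k-j}$.

For the lower bound, put $r=r_k-\varepsilon$ and $m=\lfloor y_k^-\rfloor$. If $r<1$, then $y_k^-=y_{k-1}^-$, and the claim follows because $\lfloor x_k\rfloor$ is nondecreasing. Otherwise $y^-_{k-j}\ge y^-_k-j\sigma(r)$ for $j\le J$. By (12) and (14), Lemma 1(a) applies with $\gamma=\beta$. If $J=J_0$, it gives $x_k\ge m$ because $2\bar\lambda^{J_0}\le\beta$. If $J=k$, it gives the same conclusion because
$$
z_J-m+J\sigma(r)-1=y_0^-+k\sigma(r)-m\ge y_k^--m\ge0 .
$$

For the upper bound, put $r=r_k+\varepsilon$ and $m=\lfloor y_k^+\rfloor$. Now $y^+_{k-j}\le y^+_k-j\sigma(r)$, and Lemma 1(b) applies. It gives $x_k<m+1$ when $J=J_0$. It also does so when $J=k$, since then $z_J-m+J\sigma(r)\le y_k^+-1-m<0$. $\square$

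We record a consequence. Suppose $\sigma$ is constant on $[r_k-2\varepsilon,r_i+2\varepsilon]$, and let $\rho_*$ be the corresponding value of $\rho$. By Lemma 3, (2) and (3), the function $Y=\theta-\rho_*t$ varies by $O(1)$ on $[t_i,t_k]$. This bound fixes $K_0$ in Definition 2. Since $\dot w=\frac{2\beta}{\alpha}(\rho_*-w+\dot Y)$, integration by parts gives
$$
w(t)-\rho_*=(w_i-\rho_*)\,e^{-2\beta(t-t_i)/\alpha}+O(\beta/\alpha),\qquad t_i\le t\le t_k.\tag{15}
$$

## Appendix B. Proofs of Theorems 1–3

Subsection A gives two preliminary estimates. Subsections B and C treat strong damping, and Subsection D treats small $\alpha$. Subsection E combines the two regimes.

### A. Overshoot and speed of acquisition

**Lemma 4.** *Put $\ell=\min\{\sqrt\beta,\beta/\alpha\}$. Then $1/(2M)\le w\le2M$ for all time, and*
$$
|w(t)-1|\le|w(t')-1|+K\ell\qquad(t\ge t').
$$
*If $w(0)\ne1$, then within time $K/|w(0)-1|$ either a regular instant occurs or $w$ reaches $1$. Until then, $w=w(0)+O(\ell)$.*

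**Proof.** We argue while $1/(2M)\le w\le2M$. Consider a time interval on which $w-1$ has constant sign. Call a pulse *wrong* if it moves $w$ away from $1$. The end of any other pulse is a regular instant, and so is a coincidence of edges. No wrong pulse follows a regular instant in this interval. So the wrong pulses form an initial string, and each lasts at most one period.

Let $q,q'$ be the widths of two consecutive complete wrong pulses. Let $\eta$ be the value of $|w-1|$ at the start of the first, and let $w$ denote the value between them.

If $w>1$, then $(w+\alpha)q'\le1-w(1-q)$. If $w<1$, the VCO phase advances by $f\le\max\{1-\eta-\alpha,0\}\,q$ during the first pulse, so
$$
q'=1-(1-f)/w\le f-(1-q)\eta .
$$
In both cases,
$$
q-q'\ge c(\alpha q+\eta).
$$
Summing shows that the string has total width $O(1/\alpha)$. It also shows that only $O(1/\eta_0)$ of its pulses start with $|w-1|\ge\eta_0$. The first fact bounds the change of $w$ by $O(\beta/\alpha)$. The second, with $\eta_0=\sqrt\beta$, bounds it by $O(\sqrt\beta)$. With $\eta_0=|w(0)-1|$, it gives the time bound.

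The overshoot inequality follows by starting at $t'$, or at the last time in $[t',t]$ when $w=1$ if there is one. For small $\beta$, these estimates keep $w$ strictly inside $[1/(2M),2M]$. $\square$

**Lemma 5.** *If $r_k-1\ge\eta\ge\frac12\max\{\alpha,\beta\}$ on $n$ consecutive steps, then on these steps $\sum q_k\ge cn-K/\eta$.*

**Proof.** By (4) and (11),
$$
\Delta x_k=r_k-1-(1-\lambda)(f_k+r_k-1)+O(\beta q_k)=(r_k-1)(1+O(q_k)).
$$
Also $f_k$ and $\Delta x_k$ are $O(q_k)$. So (13) gives
$$
\frac{h(x_{k+1})-h(x_k)}{r_k-1}\ge\frac12-Kq_k.\tag{16}
$$
The weights $1/(r_k-1)$ increase and are at most $1/\eta$, while $0\le h\le\frac14$. Summation by parts bounds the sum of the left sides by $1/(4\eta)$. $\square$

### B. The first bound in Theorem 1

We prove
$$
\sup_{t\ge0}|w-W_\alpha|\lesssim\beta L/\alpha.\tag{17}
$$
Both functions are bounded, so we may assume (9).

The flow of (6) has derivative $D_\alpha(W(t))/D_\alpha(W(0))$ with respect to $W(0)\ne1$. By Proposition 1 it is therefore $2$-Lipschitz, uniformly in $t\ge0$. We split the trajectory into four stages, some possibly empty. It suffices to prove (17) on each stage, with $W_\alpha$ restarted from the current value of $w$.

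*Stage 1: until a regular instant occurs or $w$ reaches $1$.* Proposition 1 gives $|D_\alpha(w)|\le|w-1|/\alpha$. By Lemma 4, both $w$ and $W_\alpha$ move by $O(\beta/\alpha)$.

*Stage 2: the steps with $|w_k-1|\ge\alpha/2$.* By Lemma 5 there are $O(1/\beta)$ such steps. Among them,
$$
\#\{k:|r_k-r|\le2\varepsilon\}\lesssim\varepsilon/\beta+1/\alpha\lesssim L\qquad\text{for every }r.\tag{18}
$$
Put $\omega_k=\sigma(r_k+2\varepsilon)-\sigma(r_k-2\varepsilon)$. Integrating (18) against the measure $d\sigma(r)$ gives $\sum\omega_k\lesssim L$.

Let $d=|D_\alpha|$ and $g=\min\{\rho,1\}/d$. On the range traversed, $\frac14\le d\le1$. Since $\rho$ is monotone, both $1/d$ and $g$ have total variation $O(1/\alpha)$ there. A subscript $k$ will denote the value at $w_k$. Put $e_k=\Delta x_k-\sigma(r_k)$.

With the upper sign for a fast VCO, the phase increment in a step is
$$
\Delta\theta_k=w_k\Delta t_k\mp\alpha q_k+O(\beta),\qquad\text{and}\qquad\rho_k=w_k\mp\alpha d_k .
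$$
By (2) and (3), $\Delta\theta_k-\rho_k\Delta t_k$ equals $e_k$ in the fast case and $-\rho_ke_k$ in the slow case. In both cases, therefore,
$$
\Delta t_k-\frac{q_k}{d_k}=\frac{g_ke_k}{\alpha}+O(\beta/\alpha).\tag{19}
$$

By Lemma 3, $|\sum_Ie_k|\le2+\sum_I\omega_k$ for every block $I$ of consecutive steps. For $v>0$, the set $\{k<n:g_k>v\}$ consists of some number $B(v)$ of maximal blocks. Since $w_k$ is monotone,
$$
\int_0^\infty B(v)\,dv\le g_0+\sum|\Delta g_k|\lesssim1/\alpha .
$$
Apply the block estimate to each of these blocks and integrate over $v$. This gives
$$
\Bigl|\sum_{k<n}g_ke_k\Bigr|\le2\int_0^\infty B(v)\,dv+\sum g_k\omega_k\lesssim L .
$$
Next, $\sum q_k/d_k=\frac1{2\beta}\sum|\Delta w_k|/d_k$. The last sum is a Riemann sum with mesh $O(\beta)$, for a function of variation $O(1/\alpha)$. Summing (19) now yields
$$
t_n-t_0=\frac1{2\beta}\int_{w_0}^{w_n}\frac{dw}{D_\alpha(w)}+O(L/\alpha).
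$$
Since $|\dot W_\alpha|$ and $|\dot w|$ are at most $2\beta$, (17) holds on this stage.

*Stage 3: the remaining steps that end before $w$ reaches $1$.* Here $|w_k-1|<\alpha/2$, so $\sigma(r_k+2\varepsilon)=0$. Equation (15) applies with $\rho_*=1$, and its main term is exactly the solution of (6).

*Stage 4: all remaining time.* This stage starts with $|w-1|=O(\beta)$. Lemma 4 keeps $|w-1|=O(\beta/\alpha)$, and $|W_\alpha-1|$ does not increase. This proves (17). $\square$

### C. Proof of Theorem 3

(a) Take all $k$ for which $[r_k-2\varepsilon,r_k+2\varepsilon]$ lies in the given plateau, expressed in the variable $r$. If there are none, the plateau has length $O(\varepsilon)$ and the asserted duration is $O(L)$, so there is nothing to prove.

Otherwise these indices form a block, which is finite by Lemma 5. Its first and last values $w_k$ are within $O(\varepsilon)$ of the ends of the plateau. By Appendix A-C, the loop is locked on this block and (15) holds. On the plateau, $|w-\rho_*|=\alpha|D_\alpha(w)|\in[\alpha/2,\alpha]$. Taking logarithms in (15) gives the stated duration, with error
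$$
O\Bigl(\frac\alpha\beta\cdot\frac{\varepsilon+\beta/\alpha}{\alpha}\Bigr)=O(L).
$$

(b) We may assume $|w(0)-1|>\alpha$. Then Stage 1 lasts $O(1/\alpha)$. Form the blocks of part (a) for the $O(L^2)$ plateaus on which $\sigma>0$ has denominator at most $J_0$. By Lemma 2, all other values $r_k$ before time $t_*$ lie in $O(L^2)$ intervals of length $O(\varepsilon)$. By (18), each such interval accounts for $O(L)$ steps, and each step lasts $O(1)$. $\square$

### D. Proof of Theorem 2

We use the Koksma and Erdős–Turán inequalities [16, Chapter 2] in the following form. For real $y_1,\dots,y_n$ and any integer $H\ge1$,
$$
\Bigl|\sum_j\psi(y_j)\Bigr|\lesssim\frac nH+\sum_{m=1}^H\frac1m\Bigl|\sum_je^{2\pi i my_j}\Bigr|,
$$
with an absolute constant. For $N\ge2$, define the $1$-periodic function
$$
G_N(\Omega)=\max_{n\le N}\ \sup_y\Bigl|\sum_{j=0}^{n-1}\psi(y+j\Omega)\Bigr|.
$$
Take $H=N$ and bound each geometric sum by $\min\{N,1/\operatorname{dist}(m\Omega,\mathbb Z)\}$. Integration gives
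$$
\int_0^1G_N(\Omega)\,d\Omega\lesssim\ln^2N.\tag{20}
$$
If $|x-y|\le e$, then $\psi(y+e)-2e\le\psi(x)\le\psi(y-e)+2e$. Consequently,
$$
|z_j-y-j\Omega|\le e\ \ (0\le j<N)\quad\Longrightarrow\quad\max_{n\le N}\Bigl|\sum_{j<n}\psi(z_j)\Bigr|\le G_N(\Omega)+2Ne.\tag{21}
$$
In particular, $G_N$ is $2N^2$-Lipschitz.

*Case (a).* Put $N=\lfloor c_1/\nu\rfloor$ and $\eta=K_3/N$, with $c_1$ small and $K_3$ large. Then $\alpha N\le c_1$ and $\beta N^3\le1$. The flow defining $W_0$ is also $2$-Lipschitz, so we can again work in stages.

Once $|w-1|\le\eta$, Lemma 4 keeps $|w-1|=O(\nu)$. If $|w(0)-1|>\eta$, a regular instant occurs within time $O(N)$, during which $w$ and $W_0$ move by $O(\beta N)=O(\nu)$. It remains to treat the steps with $|w_k-1|\ge\eta$.

Divide them into windows of $N$ steps. By Lemma 5 and the choice of $K_3$, $r$ decreases by $\asymp\beta N$ in each full window. So there are $O(1/(\beta N))$ windows.

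Put $\Omega(r)=F_r(\frac12)-\frac12$. Then $\Omega'\asymp1$, and (4) becomes
$$
\Delta x_k=\Omega(r_k)-(1-\lambda(r_k))\psi(x_k)+O(\beta).
$$
For a window starting at index $i$, let $S_i=\max_{n\le N}|\sum_{j<n}\psi(x_{i+j})|$. Freezing the coefficients at $r_i$ gives
$$
|x_{i+n}-x_i-n\Omega(r_i)|\lesssim\alpha S_i+\beta N^2\qquad(n\le N).
$$
By (21), $S_i\le G_N(\Omega(r_i))+K(\alpha NS_i+\beta N^3)$. Choose $c_1$ so that $Kc_1\le\frac12$. Then
$$
S_i\lesssim G_N(\Omega(r_i))+1.\tag{22}
$$
The numbers $\Omega(r_i)$ of different windows are bounded and separated by $c\beta N$. Over this distance $G_N$ changes by $O(\beta N^3)=O(1)$. So (20) and (22) give
$$
\sum_{\rm windows}S_i\lesssim\frac{\ln^2N}{\beta N}.
$$

From (2) and (3),
$$
\Delta t_k-\frac{q_k}{|D_0(w_k)|}=-\kappa(r_k)\psi(x_k)+O(\alpha+\beta),\tag{23}
$$
where $\kappa(r)=2/(2r-1)$ in the fast case and $\kappa(r)=2r/(2r-1)$ in the slow case. The sum of (23) over a full window is $O(S_i+1)$. Over an incomplete window it is $O(N)$, which is $O(1/(\beta N))$. Hence
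$$
t_n-t_0=\frac1{2\beta}\int_{w_0}^{w_n}\frac{dw}{D_0(w)}+O\Bigl(\frac{\ln^2N}{\beta N}\Bigr).
$$
Since $|\dot W_0|\le2\beta$, this proves (a).

*Case (b).* Define $N$ and $\eta$ in the same way, using the new $\nu$. Now $\alpha N^2\le1$, and $(\alpha+\beta)/\eta$ is small. While $|w-1|\ge\eta$, the VCO frequency lies on the same side of $1$ as $w$, at distance at least $\eta/2$. We check the three ingredients of the preceding proof.

First, on such an interval the wrong pulses again form an initial string. Their widths decrease by at least $c\eta$ from one complete pulse to the next, because the VCO period differs from $1$ by at least this amount. So the string lasts $O(N)$ and moves $w$ by $O(\beta N)$. This replaces Lemma 4.

Second, direct integration over a step gives $\Delta x_k=r_k-1+O(\alpha+\beta)$. Up to $O(\alpha+\beta)$, the width $q_k$ equals $(f_k+r_k-1)/r_k$ in the fast case and $f_k+r_k-1$ in the slow case. Therefore $q_k\asymp f_k+r_k-1$, and (16) and (23) remain valid. So does the conclusion of Lemma 5.

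Third, with $\Omega(r)=r-1$ we have
$$
|x_{i+n}-x_i-n\Omega(r_i)|\lesssim\alpha N+\beta N^2\lesssim1/N .
$$
So (21) gives (22) directly. The rest of the proof is unchanged. $\square$

### E. Completion of the proof of Theorem 1

If $\alpha\ge\beta^{1/3}$, the second bound in (7) follows from (17). Suppose $\alpha<\beta^{1/3}$.

Both $W_\alpha$ and $W_0$ depend on $\beta$ and $t$ only through $\beta t$. So $\sup_t|W_\alpha-W_0|$ does not depend on $\beta$. Apply (17) and Theorem 2(a) to loops with the same $\alpha$ and $w(0)$ and with integral gain tending to zero. This gives
$$
\sup_t|W_\alpha-W_0|\lesssim\alpha\ln^2(1/\alpha)\lesssim\beta^{1/3}\ln^2(1/\beta).
$$
Theorem 2(a), applied to the original loop, and the triangle inequality complete the proof. $\square$

## Appendix C. Proof of Theorem 4

Constants here depend only on $\zeta_0$. The hypothesis implies $b\le1/K$, so $b$ may be taken small. We work on an interval $[0,T]$ on which $|\varphi|<1$ and there is no overload.

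On this interval $\lfloor\theta_{\rm ref}\rfloor-\lfloor\theta\rfloor$ stays in $\{-1,0,1\}$. So no edge is lost, and this difference equals $s$. Put $e=s-\varphi$ and $P=\Psi(\theta)-\Psi(\theta_{\rm ref})$. Then $|P|\le|\varphi|/2$, and
$$
e=\psi(\theta)-\psi(\theta_{\rm ref})=\dot P-\psi(\theta)(u+\alpha s).\tag{24}
$$
Subtracting (10) from (1) gives $\varphi-\phi=-g_1*e$ and $(u-U)/b=g_2*e$. The kernels $g_1$ and $g_2$ have Laplace transforms
$$
\frac{\alpha p+2\beta}{p^2+\alpha p+2\beta},\qquad \frac{2\beta p}{b\,(p^2+\alpha p+2\beta)} .
$$
Each kernel $g$ satisfies
$$
\|g\|_1\lesssim1,\qquad\|g\|_\infty+\|\dot g\|_1\lesssim b.\tag{25}
$$
To see this, rescale time so that $b=1$. For $\zeta_0\le\zeta\le2$, (25) follows by compactness. For $\zeta\ge2$, the poles $-p_1,-p_2$ are real, with $p_1\asymp p_1-p_2\asymp1$. The residues are $O(1)$ at $-p_1$ and $O(p_2)$ at $-p_2$, which gives (25).

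Let $Z=\sup_{[0,T]}(|\varphi|+|u|/b)$. Integration by parts and (25) give $|g*\dot P|\lesssim bZ$. Also $|g*(\psi(\theta)u)|\lesssim bZ$.

If $s\ne0$, then $\theta_{\rm ref}$ is within $Z$ of an integer. So the integral of $|s|$ over any subinterval of $[0,T]$ of length at most one is at most $2Z$. Hence
$$
|g*(\alpha\psi(\theta)s)|\le\alpha Z\sum_{j\ge0}\sup_{[j,j+1]}|g|\le\alpha Z(\|g\|_1+\|\dot g\|_1)\lesssim bZ .
$$
By (24), $|\varphi-\phi|+|u-U|/b\lesssim bZ$ on $[0,T]$.

Landau's inequality on the half-line gives
$$
\|\dot\phi\|_\infty^2\le4a\|\ddot\phi\|_\infty\le4a(\alpha\|\dot\phi\|_\infty+2\beta a).
$$
Thus $\dot\phi$ and $U=-\dot\phi-\alpha\phi$ are $O(ba)$. It follows that $Z\lesssim a+bZ$, so $Z\lesssim a$, and the error is at most $K'ba$ for some $K'=K'(\zeta_0)$.

Take $K$ sufficiently large, and in particular larger than $K'$. Then $|\varphi|\le1-(K-K')b$ and $w-\alpha\ge\frac12$ on $[0,T]$. By continuity, the working assumptions hold for all $T$. $\square$
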